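# Next-token Prediction Capacity for Stationary Languages: Compressed Transformers and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madden, Fox, and Thrampoulidis showed that, for a fixed vocabulary, $\Theta(n)$ parameters are needed in the worst case to reach the entropy lower bound on $n$ distinct contexts. They left open what happens for stationary processes. A stationary language with at most $\delta t$ words of each length $t$ can have $\Theta(\delta T^2)$ contexts in windows of length $T$. For the windows of a text, $\delta$ is at most its Lempel–Ziv size. We prove that a one-layer transformer reaches the entropy lower bound of such a language with $O(\delta T)$ parameters, and comes within any fixed tolerance of it with $\tilde O(\delta)$ bits in total. The second bound is optimal up to logarithmic factors among all models. The first is optimal up to a constant for one-layer ReLU transformers whose number of heads is at most their embedding dimension. That lower bound exceeds the number of degrees of freedom of the data by a factor of order $T$, and its proof rests on the algebraic independence of logarithms.

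## 1. Introduction

When a language model memorizes a text, how much does it have to store? Memory capacity theorems charge for every context separately. But if training windows are cut from a text at arbitrary offsets, then each token is seen after many contexts, and these contexts are suffixes of one another. In this paper we determine how much a one-layer transformer can gain from this redundancy.

The corresponding question for data structures has a long history. Shannon [2] modeled language as a stationary process in 1948. In 1973, Weiner [3] stored all the substrings of a text in a tree of linear size. Four years later, Ziv and Lempel [4] compressed a text by parsing it into copies of earlier substrings. In 1994, Burrows and Wheeler [5] compressed it by sorting its symbols according to their contexts. Only in 2020 did Kempa and Kociumaka [6] prove that the second method is always within a polylogarithmic factor of the first. We will see that self-attention can exploit the same structure.

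Our starting point is the work of Madden, Fox, and Thrampoulidis [1]. For a vocabulary of size $\zeta$, they proved that on the order of $n\zeta$ parameters are necessary and sufficient to reach the entropy lower bound on every corpus with $n$ distinct contexts. They closed by proposing stationary processes as a more constrained setting.

If one may choose which contexts to interpolate, then the constraint changes nothing. Any positive next-token distributions on contexts of a common length are transition probabilities of a stationary Markov chain. The situation is different when the model must fit all the contexts of the language, as it must in training. Then the number of contexts can overstate the required size by a factor of $T$ or $T^2$, depending on whether a small excess loss is allowed.

### 1.1 Results

Let $N_t$ be the number of words of length $t$ that have positive probability, and let $T$ be the window length. We compare three quantities:

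$$n=\sum_{t<T}N_t,\qquad N=N_T,\qquad \delta=\max_{1\le t\le 2T}\frac{N_t}{t}.$$

They satisfy $n\le NT$ and $N\le\delta T$, and both inequalities can be tight up to constants at once.

In Theorem 10, we show that one head, embedding dimension two, and $4N$ neurons suffice to reach the entropy lower bound. In Theorem 13, we show that $\tilde O(\delta/\epsilon)$ neurons suffice for an excess loss of $\epsilon$ per window. For fixed $\epsilon$, this second transformer has weights of polylogarithmic precision and a frozen position matrix. Thus a text with $z$ Lempel–Ziv phrases has a transformer of $\tilde O(z)$ bits whose samples are distributed almost exactly like its windows.

We then prove the lower bounds in Table 1. They hold once $T$ exceeds a constant multiple of $\log N$.

**Table 1. Model size for a fixed vocabulary**

| Goal | Sufficient for a one-layer transformer | Necessary |
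|---|---|---|
| Entropy lower bound, arbitrary corpus [1] | $O(n+T)$ parameters | $\Omega(n)$ parameters |
| Entropy lower bound, stationary language | $O(N+T)$ parameters, Theorem 10 | $\Omega(N/\log N)$ for definable models, Proposition 8; $\Omega(N)$ for ReLU transformers, Theorem 15 |
| Small fixed excess loss, stationary language | $\tilde O(\delta)$ bits, Theorem 13 | $\Omega(\delta)$ bits for all models, Theorem 9 |

The $\Omega(N)$ entry assumes that the number of heads is at most a small constant times $N/T^2$. For $N\ge128T^4$, it is also enough that the number of heads is at most the embedding dimension. The hard texts have $\delta=O(N/T)$, so the gap between the last two rows is real. In Theorem 16, we show that exact interpolation on these texts needs $\Omega(N)$ parameters at any depth and with any number of heads.

### 1.2 Related Work

*Memory capacity.* Besides [1], memorization by transformers has been studied by Kim et al. [7], Mahdavi et al. [8], and Dana et al. [9]. Kajitsuka and Sato [10] memorize $n$ labeled sequences with $\tilde O(\sqrt n)$ parameters, using $\tilde O(\sqrt n)$ layers and $\tilde O(n)$ bits. These results treat the labels of different contexts as unrelated. On stationary data, Theorem 13 improves their bit count by a factor of up to $T^2$, ignoring logarithms, and uses one layer. Svete and Cotterell [11] represent Markov models by transformers whose width is exponential in the order. Zucchet et al. [12] study the softmax width needed for sparse distributions. That work concerns the dependence on $\zeta$, which we do not optimize.

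*Stationarity and compression.* The next-token distributions of the windows of a text are those of the infini-gram model of Liu et al. [13], who compute them with a suffix array. The quantity $\delta$ is the substring complexity. Kociumaka et al. [14] determined the space needed to store a string in terms of it, and Theorem 9 is a simple counting bound of that kind. Lemma 5 is the usual size bound for suffix trees. Lemma 7 is an entropy version of the light-edge argument in [6, Lemma 3.1]. The use of the chain rule to justify a short memory, as in Lemma 6, appears in Sharan et al. [15].

*Miscellaneous results.* Geometrically weighted encodings of the past were used for prediction by Tiňo and Dorffner [16], and attention scores that are linear in position were introduced by Press et al. [17]. Lemma 11 is a quantitative form of the Schwartz–Zippel argument [18]. Transcendence degree is a classical source of lower bounds in algebraic complexity [19]. Marcotte and Bruna [20] recently applied Ax's theorem [21] to self-attention in a proof of universality. To our knowledge, it has not been used to bound memory capacity.

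### 1.3 Organization

Section 2 collects notation and cited results. Section 3 defines stationary languages and proves three lemmas about them. Section 4 gives lower bounds for general models. Section 5 recalls the transformer, and Section 6 contains the two constructions. Section 7 proves the transcendence bounds, and Section 8 concludes.

## 2. Preliminaries

We write $[r]=\{1,\dots,r\}$. We use $(\,)$ for the empty sequence, $(\alpha,\beta)$ for concatenation, $\phi$ for the softmax function, $e_\gamma$ for a coordinate vector, and $\mathbf 1[\cdot]$ for an indicator. Logarithms are natural unless marked, and $\tilde O$ hides powers of $\log(\zeta\delta T/\epsilon)$. Throughout, $\zeta,T\ge2$. In the lower bounds, two of the tokens are renamed $0$ and $1$, and $0^i$ is a run of $i$ zeros.

"Definable" means definable in $(\mathbb R_{\rm an},\exp)$. We use the following facts from [22, 23].

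- Definable maps and closures do not increase dimension.
- A definable set that is dense in a nonempty open set contains a ball.
- A definable family of nonempty sets has a definable choice function.
- A definable function of one variable is analytic outside a finite set.

We also use the following facts about semialgebraic sets [24, Ch. 2].

- They are closed under semialgebraic images and under closure.
- A semialgebraic subset of $\mathbb R^r$ of dimension less than $r$ lies in the zero set of a nonzero polynomial.
- The domain of a semialgebraic function $f$ splits into finitely many semialgebraic pieces. On each piece, $f(x)$ is a root of $P(x,\cdot)$ for a polynomial $P$ with $P(x,\cdot)\not\equiv0$ at every point of the piece.

**Lemma 1 (Ax [21]).** *Let $r\ge1$ and let $f_1,\dots,f_r$ be real analytic on an interval. Suppose that no nontrivial integer combination of them is constant. Then $\mathbb R(f_1,\dots,f_r,\exp f_1,\dots,\exp f_r)$ has transcendence degree at least $r+1$ over $\mathbb R$.*

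## 3. Stationary Language Space

**Definition 2.** A **stationary language** is a function $p:\bigcup_{t\ge0}[\zeta]^t\to[0,1]$ such that $p(\,)=1$ and, for all $\alpha$,

$$\sum_\gamma p(\alpha,\gamma)=p(\alpha)=\sum_\gamma p(\gamma,\alpha).$$

Its **words** of length $t$ form the set $F_t=\{\alpha\in[\zeta]^t:p(\alpha)>0\}$, and $N_t=|F_t|$. Its **contexts** are the words of length less than $T$, and $p(\gamma\mid\alpha)=p(\alpha,\gamma)/p(\alpha)$.

A contiguous part of a word is a word, and every word extends on either side. In particular, $N_t$ is nondecreasing. From here on, $\delta$ may be any number such that $N_t\le\delta t$ for all $t\in[2T]$.

**Definition 3.** The **excess loss** of a next-token model $h$ is

$$\mathcal E(p,h)=\sum_{t<T}\sum_{\alpha\in F_t}p(\alpha)\,\mathrm{KL}\big(p(\cdot\mid\alpha)\,\|\,h(\alpha)\big).$$

A class $\{h_\theta\}$ **fits** $p$ if $\inf_\theta\mathcal E(p,h_\theta)=0$.

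By the chain rule, $\mathcal E$ is the divergence between the laws of $T$ tokens drawn from $p$ and from $h$. It is not divided by $T$.

**Example 4.** Let $S$ be a text, read cyclically, and let $p(\alpha)$ be the fraction of positions at which $\alpha$ starts. This is a stationary language, which we identify with $S$. Fitting it means reaching the entropy lower bound, in the sense of [1], on the corpus of all windows of $S$.

Here $N\le|S|$, while $n$ is about $|S|T$ if $S$ has no long repeats. If the Lempel–Ziv parse of $S$ has $z$ phrases, then every word has an occurrence containing the start of a phrase, so one can take $\delta=z$ [6]. For $S=(1,0^{2T})$, we have $n=T(T+1)/2$, $N=T+1$, and $\delta=2$.

We need three consequences of stationarity. In the **suffix order**, words are compared from the last token backwards, and a word precedes its left extensions.

**Lemma 5.** *When the contexts are listed in suffix order, the next-token distribution changes fewer than $2N$ times.*

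*Proof.* Form a tree on the contexts in which the parent of a word is obtained by deleting its first token. The suffix order is the preorder of this tree. There are $N_{T-1}\le N$ leaves, and hence fewer than $N$ nodes with two or more children. Any other node $\alpha$ has a single child $(\gamma,\alpha)$, which is its successor in the list. Stationarity then gives $p(\alpha,\gamma')=p(\gamma,\alpha,\gamma')$ for all $\gamma'$, so the distribution does not change at this step. ∎

Let $X_1,X_2,\dots$ have law $p$, and put $H_t=H(X_{t+1}\mid X_1,\dots,X_t)$. The next lemma says that it is cheap to forget a small fraction of each context.

**Lemma 6.** *For $K\ge4$,*

$$\sum_{\tau=1}^{T-1}\big(H_{\tau-2\lfloor\tau/K\rfloor}-H_\tau\big)\le\frac{4\log N}{K}.$$

*Proof.* By stationarity, $\Delta_s=H_{s-1}-H_s\ge0$. Also

$$\sum_{s=1}^{T-1}s\Delta_s\le\sum_{t<T}H_t=H(X_1,\dots,X_T)\le\log N.$$

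Expand each term of the sum in the statement as a sum of increments $\Delta_s$. The increment $\Delta_s$ occurs in term $\tau$ only if $1\le\tau-s+1\le2\tau/K$. This forces $\tau\le2s$, and so $\tau-s+1\le4s/K$. Thus $\Delta_s$ occurs at most $4s/K$ times. ∎

The last lemma gives a prediction rule with few exceptions. The exceptions are counted as distinct words, regardless of their probabilities.

**Lemma 7.** *Let $1\le a\le b<T$ and $b\le4a$. There is a token-valued rule $f$, depending only on the last $a$ tokens of its argument, with the following property. For each $b'$ with $a\le b'\le b$, at most $5\delta\log N$ words $(w,\gamma)\in F_{b'+1}$ have $\gamma\ne f(w)$.*

*Proof.* Let $Y$ be uniform on $F_{b+a}$. Its last $a$ tokens take at most $N$ values. By the chain rule, some $i\in[a]$ satisfies

$$H(Y_{b+i}\mid Y_{b+1},\dots,Y_{b+i-1})\le\frac{\log N}{a}.$$

Let $f$ return a most likely value of $Y_{b+i}$ given the preceding $i-1$ tokens, and an arbitrary token if these have probability zero. Every distribution $\pi$ satisfies $1-\max\pi\le-\log\max\pi\le H(\pi)$. Therefore $f$ errs at position $b+i$ in at most $N_{b+a}(\log N)/a\le5\delta\log N$ words of $F_{b+a}$.

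Each word of $F_{b'+1}$ extends to a word of $F_{b+a}$ in which it ends at position $b+i$. Distinct words have distinct extensions, which proves the bound. ∎

## 4. General Lower Bounds

All of our hard examples use the same markers. Given $G\in\mathbb N$, put $\ell=\lceil\log_2G\rceil$ and assume

$$T\ge4\ell+14.\tag{1}$$

For $g\in[G]$, let $g_1,\dots,g_\ell$ be the binary digits of $g-1$, and define

$$c_g=(1,1,0,g_1,0,g_2,\dots,0,g_\ell).$$

In every text below, the pair $(1,1)$ appears only at the start of a marker. Hence $c_g$ occurs only where we place it.

The dimension argument of [1] gives the following.

**Proposition 8.** *Assume (1). Suppose that $\theta\mapsto h_\theta(\alpha)$ is definable on $\mathbb R^k$ for every $\alpha$. If $\{h_\theta\}$ fits every stationary language with $N\le(2\ell+3)G$, then $k\ge G-1$.*

*Proof.* Mix the languages of the $G$ cyclic texts $(c_g,0)$ with positive weights $x_g$ summing to one. The mixture is stationary, has $N\le(2\ell+3)G$, and satisfies $p(c_g)=x_g/(2\ell+3)$. The probabilities with which $h_\theta$ generates $c_1,\dots,c_G$ form a definable function of $\theta$. The closure of its image has dimension at most $k$ and contains a simplex of dimension $G-1$. ∎

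With a positive tolerance, we count bits instead.

**Theorem 9.** *Assume (1). Let $\mathcal H$ be a class of models. Suppose that for every text $p$ with $N_t\le7Gt$ for all $t\in[2T]$, some $h\in\mathcal H$ has $\mathcal E(p,h)\le1/60$. Then $\log_2|\mathcal H|\ge G/6$.*

*Proof.* For $y\in\{0,1\}^G$, concatenate the blocks $(0^{2T},c_g,0,y_g)$ over $g\in[G]$. For $t\le2T$, this text has

$$N_t\le\min\{2^t,\ 1+G(t+2\ell+3)\}\le7Gt,$$

where the first bound is used for $t<\ell$ and the second otherwise. Its length is at most $5GT/2$. So, for $0\le i<T/2$, the context $(0^i,c_g,0)$ has probability at least $2/(5GT)$, and it is always followed by $y_g$.

Given $h$, set $\hat y_g=1$ if $h$ gives token $1$ probability greater than $1/2$ on at least half of these contexts. Otherwise set $\hat y_g=0$. The vector $\hat y$ depends only on $h$. If $\hat y_g\ne y_g$, then at least $T/4$ of these contexts have divergence at least $\log2$, and together they contribute at least $(\log2)/(10G)$ to $\mathcal E$.

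Hence $\mathcal E\le1/60$ places $y$ within Hamming distance $G/4$ of $\hat y$. Such a ball has at most $2^{5G/6}$ points, and the balls must cover $\{0,1\}^G$. ∎

## 5. Transformer Model

We use the one-layer multi-head decoder-only transformer of [1]. On a context $\alpha$ of length $\tau\ge1$, it has three sub-layers.

- **Embedding.** Position $t$ is mapped to $\chi_t=z_{\alpha_t}+u_t\in\mathbb R^d$, where $z_\gamma$ and $u_t$ are columns of the embedding matrix $Z$ and the position matrix $U$.
- **Self-attention.** Head $r\in[m_0]$ averages the values $W_{3,r}^\top\chi_t$ over $t\le\tau$, with weights proportional to $\exp(\chi_t^\top W_{1,r}W_{2,r}^\top\chi_\tau)$. The head outputs are concatenated and multiplied by $W_0^\top$ to give $x\in\mathbb R^d$.
- **Feedforward network (FNN).** The logits are $V^\top\psi(W^\top x+b)$, with $m$ neurons, and $h_\theta(\alpha)$ is their softmax.

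The logits of the empty context are free parameters. The matrix $U$ is either trained, in which case its first $T$ columns are parameters, or frozen. We write $k$ for the number of parameters.

We call $\psi$ **admissible** if it is Lipschitz and some combination $\sigma(x)=\lambda_0+\lambda_1\psi(x)+\lambda_2\psi(x-1)$ satisfies

$$|\sigma(x)-\mathbf 1[x>0]|\le C_\psi/|x|\qquad\text{for all }x\ne0.\tag{2}$$

ReLU, GELU, SiLU, tanh, arctan, and the logistic function are all admissible. The implied constants in Section 6 depend only on $\psi$.

## 6. Transformer Capacity for Stationary Languages

In [1], self-attention only has to be injective, and the FNN spends one neuron on each context. Here, self-attention must also keep contexts with a long common suffix close together, whatever their lengths. The roles of the sub-layers become:

1. the embedding and self-attention sub-layers send large groups of contexts to intervals,
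2. the hidden FNN layer detects a small number of these intervals,
3. the outer FNN layer adds one correction to the logits for each interval.

For a distribution $\pi$ and $\xi>0$, let $L_\xi(\pi)$ be the vector with entries $\log(\pi_\gamma+\xi)$. Then

$$\phi(L_\xi(\pi))\ge\pi/(1+\zeta\xi)\quad\text{entrywise}.\tag{3}$$

### 6.1 Sorting with Self-attention

**Theorem 10.** *Let $\psi$ be admissible. The transformer with $d=2$, one head of dimension one, and $m=4N$ fits every stationary language with at most $N$ words of length $T$. It has $O(\zeta N+T)$ parameters.*

*Proof.* Put $B=4\zeta+1$, $\omega_1=B^2/(B-1)$, and $\omega_t=B^t$ for $t\ge2$. Then $\sum_{t\le\tau}\omega_t=B^{\tau+1}/(B-1)$. The average of the values $\alpha_t-\frac12\mathbf 1[t=1]$ with weights $\omega_t$ therefore equals $(1-1/B)\,x(\alpha)$, where

$$x(\gamma)=\frac{B(\gamma-1/2)}{B-1},\qquad x(\alpha,\gamma)=\gamma+\frac{x(\alpha)}B\quad\text{for }\alpha\ne(\,).$$

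We have $x(\gamma)\in(\gamma-\frac12,\gamma)$ and, by induction, $x(\alpha,\gamma)\in(\gamma,\gamma+\frac12)$. A second induction shows that $x$ is strictly increasing in the suffix order.

To realize this average, let $\eta>0$ and set

$$z_\gamma=(\gamma,0),\qquad u_t=\big(-\tfrac12\mathbf 1[t=1],\ 1+\eta\log\omega_t\big).$$

Use the first coordinate as the value. As the score, use $\eta^{-1}$ times the product of the second coordinates of $\chi_t$ and $\chi_\tau$. Up to a term independent of $t$, the score is $(1+\eta\log\omega_\tau)\log\omega_t$. There are finitely many contexts, so for small $\eta$ the output $\tilde x$ of the head is still strictly increasing in the suffix order.

By Lemma 5, on nonempty contexts we can write

$$L_\xi(p(\cdot\mid\alpha))=v_0+\sum_iv_i\,\mathbf 1[\tilde x(\alpha)>t_i],$$

with fewer than $2N$ thresholds $t_i$, none of which is a value of $\tilde x$. Replace each indicator by $\sigma(A(\tilde x-t_i))$. This uses two neurons per threshold and one constant neuron. Give the empty context the logits $L_\xi(p(\cdot\mid(\,)))$. Letting $A\to\infty$ and then $\xi\to0$ sends $\mathcal E$ to zero, by (2) and (3). ∎

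This construction resolves numbers that differ by about $B^{-T}$. To reduce both the precision and the width, we use one head for each length scale.

### 6.2 Hashing with Self-attention

Fix $\epsilon\in(0,1]$. For the rest of this section, put

$$Q=\lceil\zeta\delta T^2/\epsilon\rceil,\quad K=\lceil8\epsilon^{-1}\log Q\rceil,\quad D=\lceil\log_2T\rceil,\quad R=(2Q^2)^D,\quad B=5Q^2R^2.$$

Define length scales by

$$a_1=1,\qquad b_j=a_j+\lfloor a_j/K\rfloor,\qquad a_{j+1}=b_j+1.$$

Let $J$ be the largest index with $b_J<T$. Since $(1+1/K)a_j\le a_{j+1}\le2a_j$, we have $J=O(K\log T)$ and $b_{j+1}\le4a_j$.

For $1\le\tau<T$, let $j(\tau)$ be the largest $j$ with $b_j\le\tau$. For this $j$, either $\tau=b_j$ or $a_{j+1}\le\tau<b_{j+1}$. In both cases,

$$a_{j(\tau)}\ge\tau-2\lfloor\tau/K\rfloor.\tag{4}$$

Let $q_1,\dots,q_D$ be the first $D$ primes. For each $\nu\in[D]$ and each residue $c$ modulo $q_\nu$, draw $r_{\nu,c}$ independently and uniformly from $\{2,4,\dots,2Q^2\}$. For $0\le i<T$, set

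$$r_i=\prod_{\nu=1}^Dr_{\nu,\ i\bmod q_\nu}\in[1,R].$$

**Lemma 11.** *For all real $y_0,\dots,y_{T-1}$ and every index $i_0$,*

$$\Pr\Big(\Big|\sum_iy_ir_i\Big|<|y_{i_0}|\Big)\le D/Q^2.$$

*Proof.* Let $P_\nu$ be the sum of $y_i\prod_{\mu\le\nu}r_{\mu,\,i\bmod q_\mu}$ over those $i$ that are congruent to $i_0$ modulo $q_\mu$ for every $\mu>\nu$. Then $P_D$ is the full sum. Since $q_1\cdots q_D\ge T$, we have $P_0=y_{i_0}$.

Write $P_\nu=rP_{\nu-1}+P'$, where $r=r_{\nu,\,i_0\bmod q_\nu}$. Neither $P_{\nu-1}$ nor $P'$ involves $r$. With the other variables fixed, at most one even integer $r$ gives $|P_\nu|<|P_{\nu-1}|$. A union bound over $\nu$ completes the proof. ∎

For $j\in[J]$, let $\kappa_j=1/(b_j-a_j+1)$. For a context of length $\tau\ge1$, define

$$x_j(\alpha)=\frac{\sum_{i=0}^{\tau-1}r_iB^{-\kappa_ji}\,\alpha_{\tau-i}}{\sum_{i=0}^{\tau-1}r_iB^{-\kappa_ji}}\in[1,\zeta].$$

This number identifies the last $a_j$ tokens and nearly ignores everything before the last $b_j$ tokens. The next lemma makes this precise without requiring any control over the tokens in between.

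**Lemma 12.** *The $r_{\nu,c}$ can be chosen so that, for every $j\in[J]$, the set $F_{b_j}$ has a partition into cells with the following properties.*

1. *The words of a cell share their last $a_j$ tokens.*
2. *Each cell $C$ has a bounded interval $I_C\subset(0,\infty)$. For every context $\alpha$ of length at least $b_j$, the point $x_j(\alpha)$ is at distance at least $B^{-K-1}$ from the endpoints of $I_C$. It lies in $I_C$ if and only if the last $b_j$ tokens of $\alpha$ form a word of $C$.*

*Proof.* Put $\beta=B^{-\kappa_j(a_j-1)}\ge B^{-K}$. Suppose that $w,w'\in F_{b_j}$ differ within their last $a_j$ tokens. The difference of the numerators of $x_j(w)$ and $x_j(w')$ has the form $\sum_iy_ir_i$, with some $|y_{i_0}|\ge\beta$.

There are at most $TN^2$ such triples $(j,w,w')$, and $TN^2D<Q^2$. By Lemma 11, we can choose the $r_{\nu,c}$ so that every such difference has absolute value at least its $\beta$. The common denominator is at most $TR$, so

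$$|x_j(w)-x_j(w')|\ge\beta/(TR).\tag{5}$$

Now let $\alpha$ be a context that ends in $w\in F_{b_j}$. The terms with $i\ge b_j$ have total weight at most $TR\beta/B$, and the denominator is at least one. Hence

$$|x_j(\alpha)-x_j(w)|\le\rho:=\zeta TR\beta/B.\tag{6}$$

Note that $B^{-K-1}\le\rho\le1/5$.

Sort $F_{b_j}$ by $x_j$, and cut the list into cells at every gap larger than $4\rho$. The values in a cell span at most $4N\rho<\beta/(TR)$, so (5) gives property 1. Let

$$I_C=\big[\min_Cx_j-2\rho,\ \max_Cx_j+2\rho\big].$$

Then (6) gives property 2. ∎

### 6.3 Interpolation from the FNN

There are too many cells to give each of them a neuron. Lemma 7 lets us pay only for the exceptional ones.

**Theorem 13.** *Let $\psi$ be admissible, let $\epsilon\in(0,1]$, and put $P=\epsilon^{-1}\log^3Q$. There is a one-layer transformer with*

$$m=O(\delta P),\qquad m_0\le d=O(P),$$

*and a frozen position matrix depending only on $T$ and $K$, with the following property. For every stationary language $p$ with $N_t\le\delta t$ for all $t\in[2T]$, there are parameters of $O(P)$ bits each such that $\mathcal E(p,h_\theta)\le\epsilon$. The total number of bits is $O(\zeta\delta P^4)$.*

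*Proof.* **The target.** For a context $\alpha$ of length $\tau\ge b_j$, let $C_j(\alpha)$ be the cell containing its last $b_j$ tokens. For a cell $C$, define

$$p(\gamma\mid C)=\frac{\sum_{w\in C}p(w,\gamma)}{\sum_{w\in C}p(w)}.$$

Consider the model that outputs $p(\cdot\mid C_{j(\tau)}(\alpha))$ on nonempty contexts and is exact on the empty one. By stationarity, its cross-entropy at length $\tau$ is the conditional entropy of the next token given the cell. The cell determines the last $a_{j(\tau)}$ tokens, so this is at most $H_{a_{j(\tau)}}$. By (4) and Lemma 6, the excess loss of this model is at most $4(\log N)/K\le\epsilon/2$.

Write $L=L_\xi$ with $\xi=\epsilon/(4\zeta T)$. By (3), applying $L$ to the outputs of this model gives logits with excess loss at most $3\epsilon/4$. An error of $\epsilon/(8T)$ in each logit changes each log-probability by at most $\epsilon/(4T)$. It therefore suffices to approximate these logits to within $\epsilon/(8T)$.

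**A short expansion.** Let $f_j$ be the rule from Lemma 7 with $a=a_j$ and $b=\min\{b_{j+1},T-1\}$. Put $E_0=0$, and put $E_j(\alpha)=L(e_{f_j(\alpha)})$ for $j\ge1$. By telescoping, the target logits on a nonempty context equal

$$\sum_{j=1}^J\mathbf 1[\tau\ge b_j]\big(E_j-E_{j-1}\big)+\sum_{j=1}^J\mathbf 1[b_j\le\tau<b_{j+1}]\big(L(p(\cdot\mid C_j))-E_j\big).\tag{7}$$

Both differences at scale $j$ depend only on the cell $C_j(\alpha)$. We count the cells on which they are nonzero.

For $j=1$, there are at most $N_1\le\delta$ cells. For $j\ge2$, suppose that the first difference is nonzero on $C$. Then $f_j$ and $f_{j-1}$ disagree on $C$, so any word $(w,\gamma)\in F_{b_j+1}$ with $w\in C$ is an error of one of them. By Lemma 7, there are at most $10\delta\log N$ such cells.

If the second difference is nonzero on $C$, then some word $(w,\gamma)$ with $w\in C$ is an error of $f_j$. There are at most $5\delta\log N$ such cells.

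Thus (7) is a sum of at most $\delta+20J\delta\log N=O(\delta P)$ terms of the form

$$v\,\mathbf 1[\tau\ge b_i]\,\mathbf 1[C_j(\alpha)=C],\qquad i\in\{j,j+1\}\cap[J],\quad\|v\|_\infty=O(\log Q).\tag{8}$$

**The self-attention sub-layer.** Store the token $\gamma$ as a number in one coordinate. In separate coordinates, let $u_t$ contain:

- the numbers $1$ and $t$,
- a one-hot encoding of $t\bmod q_\nu$ for each $\nu\in[D]$,
- the number $\mathbf 1[t=1]-\mathbf 1[t=b_i]$ for each $i\in[J]$.

Pad with zeros so that $d\ge2J$. Then $d=O(J+D^3)=O(P)$.

The score

$$\sum_\nu\log r_{\nu,\ (\tau-t)\bmod q_\nu}-\kappa_j(\tau-t)\log B$$

is a bilinear form in $u_t$ and $u_\tau$. So one head, with key dimension $d$ and the token as its value, computes $x_j$. A head with zero scores and the value $\mathbf 1[t=1]-\mathbf 1[t=b_i]$ computes $o_i=\mathbf 1[\tau<b_i]/\tau$. We use these $2J$ heads, and let $W_0$ place their outputs in separate coordinates.

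**The FNN sub-layer.** For the term (8), consider $x=x_j-2\zeta To_i$. If $\tau\ge b_i$, then $x=x_j$. Otherwise $x\le-2$. By Lemma 12, the product of the indicators in (8) equals $\mathbf 1[x\in I_C]$, and $x$ is at distance at least $B^{-K-1}$ from the endpoints $t_-<t_+$ of $I_C$.

Replace this indicator by $\sigma(A(x-t_-))-\sigma(A(x-t_+))$, which uses four neurons. By (2), the total error in each logit is $O(mB^{K+1}A^{-1}\log Q)$. This is at most $\epsilon/(16T)$ for some $A=B^{O(K)}$.

**Rounding.** All parameters have magnitude $B^{O(K)}$. Since $\phi$ and $\psi$ are Lipschitz, the logits are $B^{O(K)}$-Lipschitz in the parameters on this range. Rounding to $O(K\log B)=O(P)$ bits therefore adds an error of at most $\epsilon/(16T)$. Finally, the number of parameters is $O(\zeta d+m_0d^2+m(d+\zeta))=O(\zeta\delta P^3)$. ∎

## 7. Beyond Dimension Counting

For fixed $\epsilon$, Theorem 13 uses $\tilde O(\delta)$ neurons, while Theorem 10 can use on the order of $\delta T$. We now show that the extra factor is needed to drive the excess loss to zero. The reason is that logits are logarithms of counts, and a few counts can have many partial sums.

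Assume (1), and put $M=T-2\ell-5$. For an array $x=(x_{g,l})$ of positive integers indexed by $[G]\times[M]$, let $S(x)$ be a text consisting of $x_{g,l}$ copies of each block

$$\big(0^{2T},\,1,\,0^l,\,c_g,\,0^{M+1-l},\,1\big),$$

in any order. Let $\mathcal W$ be the set of contexts

$$w=(0^i,c_g,0^{M+1-j}),\qquad g\in[G],\quad1\le i,\quad i+2\le j\le M.$$

By (1), their number is

$$\Lambda=G\binom{M-1}{2}\ge GT^2/8.$$

The context $w$ occurs once in each block $(g,l)$ with $i\le l\le j$, and nowhere else. It is followed by $1$ exactly when $l=j$. Its log-odds are therefore

$$y_w(x)=\log\frac{p(0\mid w)}{p(1\mid w)}=\log\frac{x_{g,i}+\dots+x_{g,j-1}}{x_{g,j}}.\tag{9}$$

The right side is defined for all positive real arrays $x$, and it is invariant under scaling.

**Lemma 14.**

1. *Every $S(x)$ has $N_t\le8GTt$ for $t\in[2T]$. Thus one can take $\delta=8GT$, and $N\le8GT^2$.*
2. *Every ball of positive arrays contains a line segment $x(s)=x'+sx''$ on which no nontrivial integer combination of the $y_w$ is constant.*

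*Proof.* A word of length $t\le2T$ that avoids the markers contains at most one $1$, so there are at most $t+1$ such words. A word that meets a marker has $G$ choices of marker and at most $3T$ choices of offset. Given these, either it contains neither of the two outer ones of the block, or the position of one of them determines $l$, and hence the word. So

$$N_t\le(3GT+1)(t+1)\le8GTt.$$

For the second claim, the numerators in (9) are pairwise nonproportional linear forms. Each has at least two terms, so none is proportional to a denominator. Choose $x'$ in the ball and $x''$ positive, both generic. Then the distinct forms in (9) restrict to degree-one polynomials in $s$ with distinct roots.

If $\sum_wn_wy_w$ is constant, then so is the rational function $\prod_w(\exp y_w)^{n_w}$. Its order at the root of the numerator belonging to $w$ is $n_w$. Hence every $n_w$ is zero. ∎

This family has fewer than $GT$ degrees of freedom, so counting dimensions cannot give a bound larger than $GT$.

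**Theorem 15.** *Assume (1), and let $\psi$ be semialgebraic, for example ReLU. If a one-layer transformer with $k$ parameters and $m_0$ heads fits every $S(x)$, then*

$$k+m_0T^2\ge GT^2/8.$$

*This holds whether $U$ is trained or frozen. In particular, with $\delta=8GT$, we have $k\ge\delta T/128$ if $m_0\le G/16$, and also if $m_0\le d$ and $G\ge16T^2$.*

*Proof.* Let $\Phi(\theta)\in\mathbb R^\Lambda$ list the differences between the logits of tokens $0$ and $1$ on $\mathcal W$. Every context in $\mathcal W$ is binary and ends in $0$. So an attention score on $\mathcal W$ is determined by the head, the positions $t\le\tau<T$, and the binary token at position $t$. There are at most $m_0T^2$ such scores.

Replace the exponential of each score by a new positive variable. This turns $\Phi$ into a semialgebraic map of at most $k+m_0T^2$ variables. Let $\Sigma$ be the closure of its image. Then $\Sigma$ is semialgebraic, has dimension at most $k+m_0T^2$, and contains the image of $\Phi$.

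If the transformer fits $S(x)$, then its predictions on $\mathcal W$ approach the true distributions, so $y(x)\in\Sigma$. This holds for all positive integer arrays. By scaling and continuity, it holds for all positive real arrays.

Restrict to a segment from Lemma 14. Each $\exp y_w$ belongs to $\mathbb R(s)$. By Lemma 1, the field $\mathbb R(s,(y_w)_w)$ has transcendence degree at least $\Lambda+1$, so the $y_w$ are algebraically independent. No nonzero polynomial can therefore vanish on $\Sigma$. It follows that $\dim\Sigma=\Lambda$, which proves the inequality.

The case $m_0\le G/16$ is now immediate. If $m_0\le d$, then $k\ge m_0d\ge m_0^2$. For $G\ge16T^2$, the assumption $k<GT^2/16$ would then give $m_0<G/16$, a contradiction. ∎

Theorems 10 and 15 together give the order $\delta T$ for one-layer ReLU transformers with a fixed vocabulary, in the stated ranges. They also show that the dependence of the size on $\epsilon$ in Theorem 13 cannot be removed.

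If the target distributions must be attained exactly, as in the general setting of [1], then the restrictions on depth and heads can be dropped. Call a model **exp-algebraic** if, for each context, its logits are computed from $\theta$ in finitely many steps of two kinds: the exponential of an earlier value, or a semialgebraic function of earlier values. This includes transformers of any depth, with layer normalization and with ReLU, tanh, logistic, or SiLU activations.

**Theorem 16.** *Assume (1). Suppose that an exp-algebraic model with $k$ parameters can attain the log-odds (9) on all of $\mathcal W$ simultaneously, for every text $S(x)$. Then $k\ge\Lambda\ge GT^2/8$.*

*Proof.* The set of positive arrays $x$ for which the log-odds are attainable is definable. It contains all positive rational arrays, so it contains a ball. Take a segment $x(s)$ in this ball as in Lemma 14, and make a definable choice of parameters $\theta(s)$. After shrinking the segment, $\theta(s)$ and all the values computed on $\mathcal W$ are analytic in $s$. After shrinking it again, the output of each semialgebraic step is algebraic over the field generated by its inputs.

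Go through the steps in order. Mark an exponential step if its output is transcendental over the field generated over $\mathbb R$ by $s$, $\theta(s)$, and all earlier values. Let the marked outputs be $\exp f_1,\dots,\exp f_q$. They are algebraically independent over $\mathbb R(s)$. Every computed value, and hence every $f_i$ and every $y_w$, is algebraic over

$$\mathbb F=\mathbb R\big(s,\theta(s),\exp f_1,\dots,\exp f_q\big).$$

The field $\mathbb F$ contains every $\exp y_w$ and has transcendence degree at most $1+k+q$.

Suppose that an integer combination $\sum_in_if_i+\sum_wn_wy_w$ is constant. Exponentiating gives $\prod_i(\exp f_i)^{n_i}\in\mathbb R(s)$, so every $n_i$ is zero. Lemma 14 then shows that every $n_w$ is zero. We may therefore apply Lemma 1 to these $q+\Lambda$ functions, and we obtain

$$q+\Lambda+1\le1+k+q.\qquad∎$$

## 8. Conclusion

A stationary language with at most $\delta t$ words of each length $t$ can have on the order of $\delta T^2$ contexts. For a fixed vocabulary, we showed that a one-layer transformer fits it with $O(\delta T)$ parameters and reaches any fixed excess loss with $\tilde O(\delta)$ bits. The first bound is tight for one-layer ReLU transformers in the ranges of Theorem 15. The second is tight up to logarithmic factors for all models.

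Several questions remain. Theorem 15 does not cover tanh or GELU. For these activations, our lower bound for fitting is the $\Omega(N/\log N)$ of Proposition 8, and we do not know whether $\Omega(\delta T)$ holds. We have not optimized the dependence on $\zeta$ or $\epsilon$, or the powers of the logarithms. Finally, our transformers are built by hand, and it would be interesting to know whether training on overlapping windows finds comparably small ones.
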